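# Deep Fades Set the Rate of Subgradient Learning Over Slowly Fading Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study distributed learning with $N$ nodes and a parameter server (PS). The local losses are convex but not differentiable, and the nodes send their subgradients simultaneously over a fading multiple access channel (MAC), without power control. When the gains are redrawn in every round, the Sub-Gradient descent Multiple Access (SGMA) algorithm of Gez and Cohen approaches the centralized rate in large networks. We ask whether a large network still averages out the fading when the gains stay fixed during training. We show that it does so if and only if the gains are bounded away from zero. For every fading law with finite variance, we determine the high-dimensional minimax error up to universal constants, in terms of the Lorenz curve of the gains. Under Rayleigh fading, the optimal large-network error after $T$ rounds has order $T^{-5/6}$ for strongly convex losses and $T^{-5/12}$ for convex losses. SGMA attains these rates with suitable step sizes. No receiver does better, even if it knows every gain.

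**INDEX TERMS** Distributed learning, subgradient methods, over-the-air (OTA) computation, slow fading, minimax lower bounds, algorithmic stability.

## I. INTRODUCTION

A PS wishes to compute

$$\theta^*\in\arg\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)\triangleq\frac1N\sum_{n=1}^N f_n(\theta), \tag{1}$$

where $\Theta\subset\mathbb R^d$ and the convex loss $f_n$ is known only to node $n$. In SGMA [1], all nodes transmit their subgradients at once, and the PS steps along the faded and noisy sum. The error bounds in [1] have the centralized orders $1/T$ and $1/\sqrt T$. Fading enters through a variance term that vanishes as $N\to\infty$.

That analysis uses a fresh channel in every round. Fixed sensors, however, may see one channel for a whole training run. The PS then receives subgradients of a randomly reweighted objective, and a node in a deep fade is faint in every round. One might expect the law of large numbers to remove this effect, since the weights are independent across nodes. This paper determines when it does, and the optimal rate when it does not.

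### A. LEARNING OVER FADING CHANNELS

Gradient methods without power control were analyzed for smooth losses in [2], [3], and for nonsmooth losses in [1], with gains independent across rounds. Other schemes equalize the gains, either by silencing weak nodes (truncated inversion [4], [5]) or by letting them transmit at full power (clipped inversion [6]). That truncation can harm learning was observed in [7]. The bias due to unequal channel statistics is treated in [8], [9], and limits due to additive noise in [10].

### B. MAIN RESULTS

Let $p_T$ be the fraction of weakest nodes that together carry a share $1/\sqrt T$ of the mean gain. Let $\sigma_h^2$ and $\sigma^2$ be the normalized fading variance and noise power, and set

$$\Gamma\triangleq\frac{p_T}{\sqrt T}+\frac{\sigma_h^2}{N}+\frac{\sigma^2}{T}. \tag{2}$$

First, we prove that over a static channel SGMA has error $O(\Gamma)$ for strongly convex losses and $O(\sqrt\Gamma)$ for convex losses. The convex bound extends to any coherence time.

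Second, we prove matching lower bounds for all receivers, at every positive noise level, in polynomial dimension. The first term in (2) is therefore a cost of deep fades that neither more nodes nor more energy removes.

Third, we compare power control rules under static Rayleigh fading and a peak power limit. For convex losses, optimally tuned truncated inversion gives $T^{-3/8}$, no power control gives $T^{-5/12}$, and the best rule gives $T^{-7/16}$.

### C. OTHER RELATED WORK

The closest results concern generalization in stochastic convex optimization. Bassily et al. [11] bound the generalization gap of $T$ full-batch subgradient steps of size $\alpha$ on $N$ samples by $O(\alpha\sqrt T+\alpha T/N)$. This corresponds to replacing $p_T$ by $1$ in (2), and yields the rate $T^{-1/4}$. Amir et al. [12] show that this rate is optimal among full-batch methods, in dimension exponential in $N$. Lower bounds in smaller dimension for gradient descent and empirical risk minimizers appear in [13], [14], [15]. Batch reuse with smooth losses is studied in [16].

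Those lower bounds rely on losses that the learner never observes, which here would be nodes with gain zero. Under Rayleigh fading every loss is observed, and the exponent $1/4$ is no longer optimal. To our knowledge, the optimal rate for such weights was not known.

We borrow several tools. The passage from stability to generalization is from [17]. Our hard instance follows the outline of [12], with Nemirovski's function [18], a random rotation [19], and nearly orthogonal codewords [20], [21]. Letting the iterate encode the sample and select a codeword is an idea from [13], [14], [15]. The new ingredients are a comparison with a proximal trajectory run under shifted gains, and an instance in which the strong nodes cancel the weak nodes over the air.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

The set $\Theta$ is compact and convex, contains the origin, and lies in the centered ball of radius $R$. Node $n$ has a measurable subgradient rule $g_n$ such that, for some $\mu\ge0$ and all $\theta,\theta'\in\Theta$,

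$$\|g_n(\theta)\|\le M,\qquad f_n(\theta')\ge f_n(\theta)+\langle g_n(\theta),\theta'-\theta\rangle+\frac\mu2\|\theta'-\theta\|^2. \tag{3}$$

Thus $f_n$ is $M$-Lipschitz, and $\operatorname{diam}\Theta\le2M/\mu$ if $\mu>0$. An *instance* is a collection $(f_n,g_n)_{n\le N}$, fixed before the channel is drawn.

In round $k$ the PS broadcasts $\theta_k\in\Theta$. After phase correction and matched filtering as in [1], it obtains

$$v_k=\frac1N\sum_{n=1}^Nh_{n,k}\,g_n(\theta_k)+w_k,\qquad w_k\sim\mathcal N\Big(0,\frac{\sigma^2M^2}{d}I_d\Big). \tag{4}$$

The noise is independent across rounds and of the gains. In the notation of [1], $\sigma^2=d\sigma_w^2/(E_NN^2M^2)$.

The gains are nonnegative and constant on blocks of $\tau$ rounds, where $\tau$ divides $T$. They are i.i.d. across nodes and blocks, with mean $1$ and variance $\sigma_h^2<\infty$. A different mean can be absorbed into $E_N$. The model of [1] has $\tau=1$. We call the channel *static* if $\tau=T$.

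A *receiver* is any measurable, possibly randomized, rule that chooses $\theta_k$ from $v_1,\dots,v_{k-1}$ and outputs $\hat\theta\in\Theta$ after $T$ rounds. Its error is $\mathbb E[F(\hat\theta)]-F(\theta^*)$.

Let $Q$ be the quantile function of a gain. Define the Lorenz curve $L$ and the fraction $p_T$ by

$$L(p)\triangleq\int_0^pQ(t)\,dt,\qquad p_T\triangleq\max\{p\in[0,1]:L(p)\le T^{-1/2}\}. \tag{5}$$

Then $L(p_T)=T^{-1/2}$. Since $L(p)\le p$, we have $p_T\ge T^{-1/2}$ and $\Gamma\ge1/T$. Throughout, $C$ and $c$ denote positive universal constants.

## III. THE SGMA ALGORITHM UNDER SLOW FADING

We use SGMA with projection and averaging, as in the proofs of [1]. Given step sizes $\alpha_k$ and positive weights $\omega_k$ summing to one, the PS computes

$$\theta_1=0,\qquad\theta_{k+1}=\Pi_\Theta(\theta_k-\alpha_kv_k),\qquad\hat\theta=\sum_{k=1}^T\omega_k\theta_k. \tag{6}$$

The PS does not need the realized gains. Each round takes $d$ uplink channel uses, regardless of $N$.

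## IV. PERFORMANCE ANALYSIS

We treat strongly convex losses first. All three theorems are proved in the Appendix.

**Theorem 1:** Let the channel be static, $\mu>0$, $\alpha_k=\frac4{\mu(k+3)}$ and $\omega_k\propto k+2$. Then SGMA satisfies

$$\mathbb E[F(\hat\theta)]-F(\theta^*)\le C\,\frac{M^2}\mu\min\{1,\Gamma\}. \tag{7}$$

These parameters do not depend on the fading law. For convex losses we adapt the step size to the law, and allow any coherence time.

**Theorem 2:** Let $\mu=0$, $\omega_k=1/T$, and

$$\Gamma_\tau\triangleq\frac{\sqrt\tau\,p_\tau+\tau\sigma_h^2/N+\sigma^2}{T},\qquad\alpha_k=\frac R{MT\sqrt{\Gamma_\tau}}.$$

Then SGMA satisfies

$$\mathbb E[F(\hat\theta)]-F(\theta^*)\le C\,MR\min\{1,\sqrt{\Gamma_\tau}\}. \tag{8}$$

For $\tau=1$, the quantity $M^2T\Gamma_1$ is the constant $\tilde M^2$ of [1]. For $\tau=T$ we have $\Gamma_T=\Gamma$.

For the converse, write $\bar h$ for the average of the static gains $h_1,\dots,h_N$. We assume

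$$N\ge32\sigma_h^2,\qquad\mathbb P\Big(\frac1N\sum_n(h_n-\bar h)^2\ge\frac{\sigma_h^2}2\Big)\ge\frac12. \tag{9}$$

By the law of large numbers, (9) holds for all $N$ above a threshold that depends only on the fading law.

**Theorem 3:** Let the channel be static, let $\sigma>0$, and assume (9). There is $d_0$, bounded by a universal polynomial in $N$, $T$ and $1/\sigma$, such that the following hold for every $d\ge d_0$ and every receiver, even one that is given $h_1,\dots,h_N$.

(a) If $\mu>0$ and $\Theta$ is the ball of radius $M/(12\mu)$, some instance has error at least $c\,(M^2/\mu)\min\{1,\Gamma\}$.

(b) If $\mu=0$ and $\Theta$ is the ball of radius $R$, some instance has error at least $c\,MR\min\{1,\sqrt\Gamma\}$.

Hence, in high dimension, SGMA is minimax optimal over static channels up to universal constants.

## V. RESULTS FOR COMMON FADING MODELS

We fix $\sigma>0$ and let $N\to\infty$, so that $\Gamma$ tends to $\Gamma^\circ=p_T/\sqrt T+\sigma^2/T$. We then examine the order in $T$. Implied constants in this section may depend on $\sigma$ and on the fading law.

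### A. EXAMPLE 1: NO POWER CONTROL

As $T\to\infty$, the ratio $\sqrt T\,p_T=p_T/L(p_T)$ tends to $1/\operatorname{ess\,inf}h$. So *the centralized rates are attainable if and only if the gains are bounded away from zero*.

If $\mathbb P(h\le x)\asymp x^s$ near zero, then $L(p)\asymp p^{1+1/s}$ and $\Gamma^\circ\asymp T^{-(2s+1)/(2s+2)}$. If $h$ has an atom at zero, then $p_T\asymp1$. The optimal rates are as follows.

| Static fading law | Strongly convex | Convex |
|---|---|---|
| Bounded away from zero | $T^{-1}$ | $T^{-1/2}$ |
| Nakagami-$m$ ($s=2m$) | $T^{-\frac{4m+1}{4m+2}}$ | $T^{-\frac{4m+1}{8m+4}}$ |
| Rayleigh or Rician ($s=2$) | $T^{-5/6}$ | $T^{-5/12}$ |
| Atom at zero | $T^{-1/2}$ | $T^{-1/4}$ |

Under Rayleigh fading, the step size in Theorem 2 has order $T^{-7/12}$. For finite $N$, reaching the convex error floor $N^{-1/2}$ takes $\Theta(N^{6/5})$ rounds.

### B. EXAMPLE 2: PEAK-LIMITED POWER CONTROL

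Let $h$ be Rayleigh. Suppose each node scales its signal by a factor in $[0,1]$, given by a common function of its own gain that may depend on $T$. The effective gain $\tilde h\le h$ has some mean $b>0$. The theorems apply to $\tilde h/b$, with noise level $\sigma/b$. The new Lorenz curve is at most $L/b$, so

$$\Gamma^\circ\gtrsim b^{2/3}T^{-5/6}+b^{-2}T^{-1}\ge T^{-7/8}.$$

Clipped inversion, $\tilde h=\min\{h,t\}$ with $t=T^{-1/16}$, attains this order. Indeed, $b\asymp t$, and the new Lorenz curve equals $L/b$ up to $\mathbb P(h\le t)\asymp T^{-1/8}$. This gives $p_T\asymp T^{-3/8}$.

For truncated inversion, $\tilde h=t\,\mathbb 1\{h\ge t\}$, let $p_0=\mathbb P(h<t)\asymp\min\{1,t^2\}$. Then $p_T=p_0+(1-p_0)/\sqrt T$ and $b=t(1-p_0)$. The best threshold is $t\asymp T^{-1/8}$, which gives $\Gamma^\circ\asymp T^{-3/4}$. Taking square roots gives the comparison in Section I-B.

## VI. DISCUSSION

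The first term of $\Gamma$ has a simple interpretation. Take $M=\mu=1$. After $T$ rounds, the minimizer of a nonsmooth objective can be located only to within distance about $1/\sqrt T$. On that scale, strong convexity changes the gradient by about $1/\sqrt T$. Nodes of total weight $1/\sqrt T$ can therefore be concealed within the curvature of the other losses. They form a fraction $p_T$ of the network, and each can suffer an extra loss of order $1/\sqrt T$.

Nonsmoothness is essential. If the losses are convex and smooth on $\mathbb R^d$ and the gains are bounded, a small gradient step is nonexpansive [22]. SGMA then satisfies Lemma 1(iii) itself, and the last step in the proof of Lemma 2 gives that lemma without the term containing $p_\tau$.

The converse has limits. It is a worst-case statement in high dimension, and it does not cover coded transmissions or $\sigma=0$. For $1<\tau<T$ we prove only the upper bound (8), and do not claim that it is optimal.

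## VII. CONCLUSION

We determined the minimax error of OTA subgradient learning over a static fading MAC. SGMA remains order-optimal, but its rate depends on the lower tail of the gains. Under Rayleigh, Rician and Nakagami fading, the gap to centralized learning is polynomial in $T$, however large the network.

## APPENDIX

We prove Theorem 2, then Theorem 1, and finally Theorem 3. For $a,a'\in\mathbb R^N$, write

$$\bar a=\frac1N\sum_na_n,\qquad\langle a,a'\rangle_N=\frac1N\sum_na_na'_n,\qquad F_a=\frac1N\sum_na_nf_n.$$

Scalar functions act on vectors coordinatewise.

### A. PROOF OF THEOREM 2

Consider one block of $\tau$ rounds, with gain vector $h$ and a fixed starting point $\theta_1$. The next two lemmas cover two cases at once.

- *Convex case:* $\mu=0$, $\alpha_k=\alpha$, $\omega_k=1/\tau$, and $\Lambda=\alpha\tau$.
- *Strongly convex case:* $\tau=T$, the parameters are those of Theorem 1, and $\Lambda=1/\mu$.

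In both cases, direct substitution gives

$$\alpha_k\mu\le1,\qquad\sum_k\omega_k\alpha_k\le\frac{8\Lambda}\tau,\qquad\Big(1-\frac{\alpha_k\mu}2\Big)\frac{\omega_k}{\alpha_k}=\frac{\omega_{k-1}}{\alpha_{k-1}}\quad(k\ge2). \tag{10}$$

For $a\in[0,\infty)^N$, define a proximal trajectory driven by the *same noise* as SGMA. It starts from $z_1=\theta_1$ and follows

$$\hat z_k=\arg\min_{z\in\Theta}\Big\{F_a(z)+\frac{\|z-z_k\|^2}{2\alpha_k}\Big\},\qquad z_{k+1}=\Pi_\Theta(\hat z_k-\alpha_kw_k).$$

Let $A_n=\sum_k\omega_kf_n(\theta_k)$ and $B_n(a)=\sum_k\omega_kf_n(\hat z_k)$.

**Lemma 1:** Let $a,a'\in[0,\infty)^N$. In the strongly convex case, assume that each weight vector in the inequality under consideration has average at least $1/2$. For every noise realization:

(i) $\langle h-a,\,A-B(a)\rangle_N\le4M^2\Lambda\bar h^2/\tau$;

(ii) $|A_n-B_n(h)|\le24M^2\Lambda\bar h/\sqrt\tau$;

(iii) $|B_n(a)-B_n(a')|\le2M^2\Lambda\|a-a'\|_1/N$.

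*Proof:* Strong convexity of the proximal objective gives, for all $x\in\Theta$,

$$(1+\alpha_k\mu\bar a)\|x-\hat z_k\|^2+\|\hat z_k-z_k\|^2\le\|x-z_k\|^2+2\alpha_k[F_a(x)-F_a(\hat z_k)]. \tag{11}$$

Let $e_k=\|\theta_k-z_k\|^2$. The projection is nonexpansive and the noise cancels, so (3) gives

$$e_{k+1}\le(1-\alpha_k\mu\bar h)\|\theta_k-\hat z_k\|^2-2\alpha_k[F_h(\theta_k)-F_h(\hat z_k)]+\alpha_k^2M^2\bar h^2.$$

Add (11) at $x=\theta_k$. Using $\mu(\bar h+\bar a)\ge\mu$, $\alpha_k\mu\le1$, and $\|\theta_k-\hat z_k\|^2+\|\hat z_k-z_k\|^2\ge e_k/2$, we get

$$e_{k+1}\le\Big(1-\frac{\alpha_k\mu}2\Big)e_k-2\alpha_k[F_{h-a}(\theta_k)-F_{h-a}(\hat z_k)]+\alpha_k^2M^2\bar h^2. \tag{12}$$

Multiply by $\omega_k/(2\alpha_k)$ and sum. By (10) and $e_1=0$, this proves (i).

For $a=h$, induction in (12) gives $e_k\le(k+3)\alpha_k^2M^2\bar h^2$. In the strongly convex case the inductive step is $(k+2)/(k+3)^2\le1/(k+4)$. Also, (11) at $x=z_k$ gives $\|\hat z_k-z_k\|\le\alpha_kM\bar h$. Hence $\|\theta_k-\hat z_k\|\le3\sqrt\tau\,\alpha_kM\bar h$, and (ii) follows from (10).

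For (iii), add (11) for $a$ at $x=\hat z_k'$ to (11) for $a'$ at $x=\hat z_k$. By the Cauchy–Schwarz inequality,

$$(1+\alpha_k\mu/2)\|\hat z_k-\hat z_k'\|\le\|z_k-z_k'\|+\alpha_kM\|a-a'\|_1/N.$$

Since $\|z_{k+1}-z'_{k+1}\|\le\|\hat z_k-\hat z_k'\|$, induction gives $\|\hat z_k-\hat z_k'\|\le2M\Lambda\|a-a'\|_1/N$. ∎

**Lemma 2:** In both cases,

$$\mathbb E\sum_k\omega_k[F(\theta_k)-F_h(\theta_k)]\le CM^2\Lambda\Big(\frac{p_\tau}{\sqrt\tau}+\frac{\sigma_h^2}N\Big). \tag{13}$$

*Proof:* Put $p=p_\tau$ and $\beta=1/(4p\sqrt\tau)\le1/4$. Let $\psi(x)=(1-x/\beta)_+$ and $\lambda=\mathbb E\psi(h_1)$. For $t>p$ we have $Q(t)\ge L(p)/p=4\beta$, so $\lambda\le\mathbb P(h_1<\beta)\le p$. Define

$$\varphi(x)=\psi(x)-\lambda x,\qquad\xi(x)=1-x-\varphi(x),$$
$$a(x)=x-\beta\xi(x)=(x-\beta)_++\beta(1-\lambda)x.$$

On $[0,\infty)$, the function $a$ is nonnegative, $2$-Lipschitz, and at least $x-1/4$. Both $\varphi(h_1)$ and $\xi(h_1)$ have mean zero. Since $0\le\psi(x)\le|1-x|$, their standard deviations are at most $2\sigma_h$ and $3\sigma_h$.

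In the strongly convex case, redefine $B(a)$ as $B(a+(1/2-\bar a)\mathbf 1)$ when $\bar a<1/2$. Then (iii) holds for all nonnegative vectors, with $4$ in place of $2$.

The left side of (13) is the expectation of

$$\begin{aligned}\langle\mathbf 1-h,A\rangle_N={}&\langle\xi(h),A-B(a(h))\rangle_N+\langle\varphi(h),A-B(h)\rangle_N\\&+\langle\xi(h),B(a(h))\rangle_N+\langle\varphi(h),B(h)\rangle_N.\end{aligned} \tag{14}$$

Parts (i) and (ii) apply always in the convex case, and on $\{\bar h\ge3/4\}$ in the strongly convex case. Since $\xi(h)=(h-a(h))/\beta$, they bound the sum of the first two terms by

$$\frac{M^2\Lambda}{\sqrt\tau}\Big[16p\,\bar h^2+24\bar h\big(\overline{\psi(h)}+\lambda\bar h\big)\Big].$$

We have $\mathbb E\bar h^2=1+\sigma_h^2/N$. Also $\mathbb E[\bar h\,\overline{\psi(h)}]\le\lambda$, because $\psi$ is nonincreasing. So the expectation of this bound has the order claimed in (13).

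In the strongly convex case, the event $\{\bar h<3/4\}$ has probability at most $16\sigma_h^2/N$. On it the first two terms are at most $CM^2/\mu$, because $|\xi(x)|,|\varphi(x)|\le1+x$ and $\operatorname{diam}\Theta\le2M/\mu$.

For the third term, condition on the noise and on all gains except $h_n$. Then $B_n(a(h))$ is an $(8M^2\Lambda/N)$-Lipschitz function of $h_n$. Since $\xi(h_n)$ has mean zero, we may subtract the value of this function at $h_n=1$. This gives

$$\mathbb E[\xi(h_n)B_n(a(h))]\le\frac{8M^2\Lambda}N\,\mathbb E|\xi(h_n)(h_n-1)|\le\frac{24M^2\Lambda\sigma_h^2}N.$$

The fourth term is bounded in the same way. ∎

Now let $h^{(k)}$ be the gain vector in round $k$. Expand $\|\theta_{k+1}-\theta^*\|^2$ and telescope. Since $w_k$ is independent of $(\theta_k,h^{(k)})$,

$$\frac1T\sum_{k=1}^T\mathbb E[F_{h^{(k)}}(\theta_k)-F_{h^{(k)}}(\theta^*)]\le\frac{R^2}{2\alpha T}+\frac{\alpha M^2}2\Big(1+\frac{\sigma_h^2}N+\sigma^2\Big).$$

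Here $\mathbb EF_{h^{(k)}}(\theta^*)=F(\theta^*)$. The starting point of each block is independent of that block's gains and noise, so Lemma 2 applies conditionally to each block. By Jensen's inequality and $\sqrt\tau p_\tau\ge1$, the error is at most

$$\frac{R^2}{2\alpha T}+C\alpha M^2T\Gamma_\tau.$$

The stated step size and the trivial bound $2MR$ give (8). ∎

### B. PROOF OF THEOREM 1

Condition on $h$ with $\bar h\ge3/4$, and let $r_k=\mathbb E[\|\theta_k-\theta^*\|^2\mid h]$. By (3),

$$r_{k+1}\le\Big(1-\frac{\alpha_k\mu}2\Big)r_k-2\alpha_k\mathbb E[F_h(\theta_k)-F_h(\theta^*)\mid h]+\alpha_k^2M^2(\bar h^2+\sigma^2).$$

Multiply by $\omega_k/(2\alpha_k)$ and sum, using (10), $\omega_1\le1/T$ and $r_1\le4M^2/\mu^2$. This gives

$$\sum_k\omega_k\mathbb E[F_h(\theta_k)-F_h(\theta^*)\mid h]\le\frac{CM^2(1+\bar h^2+\sigma^2)}{\mu T}.$$

On $\{\bar h<3/4\}$, which has probability at most $16\sigma_h^2/N$, the left side is at most $2M^2/\mu$. Take expectations and add (13). Jensen's inequality and the trivial bound $2M^2/\mu$ give (7). ∎

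### C. PROOF OF THEOREM 3

#### 1) Normalization

It suffices to prove the lower bound

$$c\min\{r^2,\Gamma\} \tag{15}$$

when $M=6$, $\mu=1/2$, and $\Theta$ is a ball of radius $r\in[T^{-1/2},1]$. Indeed, replacing $f_n(\theta)$ by $(Ms/6)f_n(\theta/s)$ gives radius $sr$, subgradient bound $M$ and modulus $M/(12s)$. At the same $\sigma$, it multiplies errors by $Ms/6$. For (a), take $r=1$ and $s=M/(12\mu)$. For (b), take $r=\min\{1,\sqrt\Gamma\}$ and $s=R/r$.

Each instance below is built in a space $\mathbb R^D$ and embedded by a uniformly random linear isometry $U:\mathbb R^D\to\mathbb R^d$, independent of the channel. A lower bound on the average over $U$ implies one for some fixed $U$.

By (9) and Chebyshev's inequality, $\bar h\in[1/2,3/2]$ with probability at least $7/8$. We always condition on such an $h$, and write $\pi=h/(N\bar h)$.

**Lemma 3:** Let $V\subset\mathbb R^D$ be a subspace with $\dim V\le d/2$, let $y\perp V$, and let $X$ be a random vector with $\|X\|\le1$. Let $\mathbb P$ and $\mathbb P_0$ be joint laws of $U$, $X$ and the interaction. Suppose that under $\mathbb P_0$, $U$ is uniform and $X$ is conditionally independent of $U$ given $U|_V$. Then

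$$\mathbb E_{\mathbb P}\langle Uy,X\rangle^2\le\frac{8\|y\|^2}d\big(\mathrm{KL}(\mathbb P\|\mathbb P_0)+1\big).$$

*Proof:* Take $\|y\|=1$ and put $Z=\langle Uy,X\rangle$. Under $\mathbb P_0$, given $X$ and $U|_V$, the vector $Uy$ is uniform on the unit sphere of a space of dimension at least $d/2$. So the even moments of $Z$ are at most those of $\mathcal N(0,2/d)$, and $\mathbb E_{\mathbb P_0}e^{dZ^2/8}\le\sqrt2$. Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_{\mathbb P_0}e^Y$ [23] with $Y=dZ^2/8$. ∎

#### 2) The noise and variance terms

Let $f_n(\theta)=\frac12\|\theta-Ub_n\|^2$, where the $b_n$ average to $\epsilon u$, with $u$ a unit vector and $\epsilon\le r$. Put $X=\hat\theta/\|\hat\theta\|$, or $X=0$ if $\hat\theta=0$. The excess loss is at least $\frac{\epsilon^2}2(1-\langle Uu,X\rangle^2)$. Assume $d\ge\max\{400,N+1\}$.

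First take $b_n=\epsilon u$ with $\epsilon^2=\min\{r^2,\sigma^2/T\}$. Let $\mathbb P_0$ be the law obtained with $\epsilon=0$. By the chain rule,

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\frac{dT\bar h^2\epsilon^2}{72\sigma^2}\le\frac d{32}.$$

Lemma 3 with $V=\{0\}$ shows that the conditional error is at least $\epsilon^2/4$.

Next, if $\sigma_h>0$, work in $\mathbb Ru\oplus\mathbb R^N$, and let $a_1,\dots,a_N$ be the standard basis of $\mathbb R^N$. Take $b_n=\epsilon u+a_n-\mathbf 1/N$ with $\epsilon^2=\min\{r^2,2\sigma_h^2/(9N)\}$. The observations depend on $U$ only through its restriction to the line $V$ spanned by $\epsilon u+\pi-\mathbf 1/N$.

By (9), with probability at least $3/8$ we have both $\bar h\in[1/2,3/2]$ and $\|\pi-\mathbf 1/N\|\ge\epsilon$. The projection of $u$ on $V$ then has norm at most $2^{-1/2}$. Lemma 3, applied to the remaining component with $\mathbb P_0=\mathbb P$, gives

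$$\mathbb E\langle Uu,X\rangle^2\le\big(2^{-1/2}+\sqrt{8/d}\big)^2\le3/4.$$

We have obtained the two lower bounds

$$c\min\{r^2,\sigma^2/T\}\qquad\text{and}\qquad c\min\{r^2,\sigma_h^2/N\}. \tag{16}$$

#### 3) The deep-fade instance

The instance contains one chain of directions for each quantized gain profile. The broadcast point activates the chain of the realized profile. Moving along that chain harms the weak nodes, but the strong nodes cancel the corresponding part of the received signal.

Write $p=p_T$, and set

$$m=T+1,\qquad\epsilon=\frac r2,\qquad\kappa=\frac{16}{\sqrt T},\qquad\nu=\frac1{1000T},$$
$$\rho=\frac{\nu\min\{1,\sigma\}}{100NT^2},\qquad\gamma=\frac{\rho^2}{64N^3},\qquad\zeta=\frac{\nu\epsilon\gamma}{40m}.$$

Let $\eta=(p/2-\kappa)_+$ if $pN\ge32$, and $\eta=0$ otherwise. Call a probability vector $\pi$ *favorable* if some set $S$ of nodes satisfies

$$\pi(S)\le\kappa,\qquad|S|/N-\pi(S)\ge\eta.$$

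With probability at least $5/8$, $\bar h\in[1/2,3/2]$ and $\pi$ is favorable. If $\eta=0$, take $S=\emptyset$. Otherwise write $h_n=Q(t_n)$ with independent uniform $t_n$, and take $S=\{n:t_n\le p\}$. By the Markov and Chebyshev inequalities, each of the events $\frac1N\sum_{n\in S}h_n>8/\sqrt T$ and $|S|<pN/2$ has probability at most $1/8$.

*The grid.* Let $\mathcal J=(o+\rho\mathbb Z)^N\cap[-1,2]^N$, and let $j\in\mathcal J$ be nearest to $\pi$. For a uniform offset $o\in[0,\rho]$, the condition

$$|\pi_n-j_n|\le\rho/2-\rho/(16N)\quad\text{for all }n \tag{17}$$

fails with probability at most $1/8$. Call $h$ *good* if $\bar h\in[1/2,3/2]$, $\pi$ is favorable, and (17) holds. Fix an offset for which $h$ is good with probability at least $1/2$.

For $l\in\mathcal J$ put $s_l=(2l-\|l\|^2\mathbf 1)/(8N^2)$, so that $\|s_l\|\le1$. For good $h$ and $l\ne j$, (17) gives

$$\langle s_j-s_l,\pi\rangle=\frac{\|l-\pi\|^2-\|j-\pi\|^2}{8N^2}\ge\gamma. \tag{18}$$

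If the cube of side $\rho$ centered at $l$ contains a favorable vector, fix one, $\pi^l$, together with its set $S_l$, and put

$$\beta_{n,l}=\mathbb 1\{n\in S_l\}-\pi^l(S_l).$$

Otherwise put $\beta_{n,l}=0$. Then $|\beta_{n,l}|\le1$ and $\beta_{n,l}\ge-\kappa$. For good $h$, writing $\lambda=\sum_n\pi_n\beta_{n,j}=\pi(S_j)-\pi^j(S_j)$, we have

$$\frac1N\sum_n\beta_{n,j}\ge\eta,\qquad|\lambda|\le N\rho. \tag{19}$$

*The codewords.* Let $\chi=\min\{1/2,\sqrt\kappa\}$. Choose unit vectors $\phi_l\in\mathbb R^J$, $l\in\mathcal J$, with pairwise inner products in $[0,\chi]$. To construct them as in [21], let $K=\lceil\log_2|\mathcal J|\rceil$ and take the least prime $P\ge K/\chi$. Use the normalized indicators of the graphs of distinct polynomials of degree less than $K$ over $\mathbb F_P$. Two graphs share fewer than $K$ points, and $J=P^2$.

*The losses.* Work in the orthogonal sum

$$\mathbb R^D=\mathbb Ru\oplus\mathbb Rq_0\oplus\mathbb R^N\oplus(\mathbb R^m\otimes\mathbb R^J),$$

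where $u$ and $q_0$ are unit vectors. Since $|\mathcal J|\le(4/\rho)^N$, the dimension $D$ is polynomial in $N$, $T$ and $1/\sigma$. Write $x_A$ and $x_E$ for the last two components of $x$, and $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$. For $1\le i\le m$ and $l\in\mathcal J$, put

$$b_n=\epsilon(u+a_n),\qquad q_{i,l}=e_i\otimes\phi_l-\zeta s_l.$$

Let $G$ be the maximum of the affine functions

$$\ell_0(x)=\nu-\langle q_0,x\rangle,\qquad\ell_{i,l}(x)=-\langle q_{i,l},x\rangle-5i\zeta^2.$$

Let $H$ be the Huber function, with $H(t)=t^2/(32\kappa)$ for $0\le t\le16\kappa$ and $H(t)=t-8\kappa$ beyond. Define

$$t_l(x)=\Big(\sum_{i=1}^m(\langle q_{i,l},x\rangle-\nu)_+^2\Big)^{1/2},\qquad\Psi_l=H\circ t_l,$$
$$Z_l(x)=\big(\operatorname{dist}(x_E,\mathbb R^m\otimes\phi_l)-\zeta\big)_+,$$
$$P_{n,l}=\beta_{n,l}\Psi_l-\tfrac18Z_l^2,\qquad P_n=\max_{l\in\mathcal J}P_{n,l}.$$

The losses are

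$$f_n(\theta)=\tfrac12\|\theta-Ub_n\|^2+G(U^\top\theta)+P_n(U^\top\theta). \tag{20}$$

The rule $g_n$ differentiates the first maximizing piece of each maximum, in a fixed order. The instance does not depend on the realized gains.

We check (3). The function $\Psi_l$ is a Moreau envelope of the distance to $(-\infty,\nu]^m$, composed with a linear map of squared norm at most $1+m\zeta^2\le2$. So it is convex and $\sqrt2$-Lipschitz, with $1/(8\kappa)$-Lipschitz gradient. The function $Z_l$ is the distance to a closed convex set containing $0$, so $Z_l^2/8$ has a $1/4$-Lipschitz gradient that vanishes at $0$.

Since $\beta_{n,l}\ge-\kappa$, each $P_{n,l}+\frac14\|\cdot\|^2$ is convex. This gives $\mu=1/2$. Each of the three terms in (20) contributes at most $2$ to $\|g_n\|$ on $\Theta$, which gives $M=6$.

#### 4) The received signal at regular points

Fix a good $h$. Put $b=\epsilon(u+\pi)$ and $q_i=q_{i,j}$ for $i\ge1$. Define

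$$W_k=\operatorname{span}(b,q_0,\dots,q_{k-1}),\qquad y=\frac u\epsilon-q_0-\sum_{i=1}^me_i\otimes\phi_j.$$

Then $\langle y,b\rangle=1$, $\langle y,q_i\rangle=-1$ for $0\le i\le m$, and $\|y\|^2\le7T$. For $1\le k\le m$, call $x$ *$k$-regular* if

$$\|x\|\le1,\qquad\operatorname{dist}(x,W_k)\le\zeta^2,\qquad|\langle y,x\rangle|\le\nu/8.$$

**Lemma 4:** Let $x$ be $k$-regular.

(i) Every maximizing piece of $G$ at $x$ is among $\ell_0,\ell_{1,j},\dots,\ell_{k,j}$. Also $G(x)\ge-\nu$.

(ii) $P_n(x)=\beta_{n,j}\Psi_j(x)$, and every maximizing piece of $P_n$ at $x$ has gradient $\beta_{n,j}\nabla\Psi^{(k)}(x)$. Here $\Psi^{(k)}$ is $\Psi_j$ with the sum in $t_j$ restricted to $i<k$.

*Proof of (i):* Write the projection of $x$ on $W_k$ as $x'=c_bb+\sum_{i\ge0}c_iq_i$, with $c_i=0$ for $i\ge k$. Then $\|x'\|\le1$, $|c_i|\le1$, and

$$x'_A=c_b\epsilon\pi-\zeta\Big(\sum_{i\ge1}c_i\Big)s_j,$$
$$\ell_{i,l}(x')=-c_i\langle\phi_l,\phi_j\rangle+\zeta\langle s_l,x'_A\rangle-5i\zeta^2.$$

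Each piece changes by at most $2\zeta^2$ between $x'$ and $x$. Hence $\ell_{i,j}(x)<\ell_{k,j}(x)$ for $i>k$.

Let $\omega=\max_{1\le i\le m}(-c_i)$, which is nonnegative because $c_m=0$. For $l\ne j$,

$$\begin{aligned}\max_i\ell_{i,j}(x)&\ge\omega+\zeta\langle s_j,x'_A\rangle-7m\zeta^2,\\\max_i\ell_{i,l}(x)&\le\omega/2+\zeta\langle s_l,x'_A\rangle.\end{aligned} \tag{21}$$

As $7m\zeta\le1$, the first line gives $G(x)\ge-2\zeta\ge-\nu$. We exclude the pieces with $l\ne j$ in three cases.

- If $\omega>6\zeta$, the first bound in (21) exceeds the second.
- If $\omega\le6\zeta$ and $c_0<\nu-5\zeta$, then $\ell_0(x)>4\zeta$, while the second bound is at most $4\zeta$.
- Otherwise $\sum_{i\ge0}c_i\ge\nu-11m\zeta\ge\nu/2$. Also $c_b-\sum_{i\ge0}c_i=\langle y,x'\rangle\ge-\nu/8-\|y\|\zeta^2\ge-\nu/4$. So $c_b\ge\nu/4$, and (18) gives
$$\langle s_j-s_l,x'_A\rangle\ge\nu\epsilon\gamma/4-2m\zeta=8m\zeta.$$
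Again the first bound in (21) exceeds the second.

*Proof of (ii):* The point $x$ lies in the open set of all $z$ with $\|z\|<2$ and $\operatorname{dist}(z_E,\mathbb R^m\otimes\phi_j)<\zeta$. On this set $Z_j=0$. We claim that $P_{n,l}\le P_{n,j}$ throughout it.

Let $\tilde c\otimes\phi_j$ be the projection of $z_E$ on $\mathbb R^m\otimes\phi_j$, and let $t=\|\tilde c\|$. Then

$$\langle q_{i,l},z\rangle\le\tilde c_i\langle\phi_l,\phi_j\rangle+3\zeta.$$

If $t\le\nu/2$, all $\Psi_l(z)$ vanish and the claim follows. Otherwise $t\ge20\zeta$. For $l\ne j$ we then have

$$t_j(z)\le t,\qquad t_l(z)\le\chi t,\qquad Z_l(z)\ge\tfrac{\sqrt3}2t-2\zeta\ge t/\sqrt2.$$

Since $H(s)\le s^2/(32\kappa)$ for all $s\ge0$, and $\chi^2\le\kappa$,

$$P_{n,j}(z)-P_{n,l}(z)\ge-\frac{\kappa t^2}{32\kappa}-\frac{\chi^2t^2}{32\kappa}+\frac{t^2}{16}\ge0.$$

This proves the claim. If $l$ is maximizing at $x$, the differentiable function $P_{n,j}-P_{n,l}$ has a local minimum there, so the two gradients agree. Finally, $\langle q_i,x\rangle\le\zeta+2\zeta^2<\nu$ for $i\ge k$, so $\Psi_j=\Psi^{(k)}$ near $x$. ∎

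#### 5) Every receiver stays at regular points

Write $\theta_m=\hat\theta$ and $x_k=U^\top\theta_k$. Consider an auxiliary interaction in which the receiver is given

$$v_k=\bar h\big[\theta_k-U(b+q_{i_k})+\lambda U\nabla\Psi^{(k)}(x_k)\big]+w_k, \tag{22}$$

where $i_k\in\{0,\dots,k\}$ indexes the first maximizer among $\ell_0,\ell_{1,j},\dots,\ell_{k,j}$ at $x_k$.

By Lemma 4, (22) equals the true signal whenever $x_k$ is $k$-regular. Couple the two interactions through the same $U$, noise and receiver randomness. They then coincide on the event that every auxiliary $x_k$ is $k$-regular. We bound the probability of this event in the auxiliary interaction.

First, $\theta_k$ depends on $U$ only through $U|_{W_k}$. Lemma 3 with $\mathbb P_0=\mathbb P$, summed over an orthonormal basis of $W_k^\perp$, gives

$$\mathbb E\operatorname{dist}^2(x_k,W_k)\le8D/d. \tag{23}$$

Second, let $\mathbb P$ be the joint law of $U$, the receiver's randomness and $(i_k,v_k)_{k\le T}$. Define $\mathbb P_0$ by drawing each $i_k$ independently and uniformly from $\{0,\dots,k\}$, and deleting the term with $\lambda$ from (22). Under $\mathbb P_0$, the receiver depends on $U$ only through its restriction to

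$$V=\operatorname{span}\{b+q_i:0\le i\le T\},$$

and $y\perp V$. By (19), the deleted term has norm at most $3N\rho$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le T\log m+\frac{dTN^2\rho^2}{8\sigma^2}.$$

By Lemma 3,

$$\mathbb E\langle y,x_k\rangle^2\le\frac{56T(T\log m+1)}d+\frac{7T^2N^2\rho^2}{\sigma^2}. \tag{24}$$

Apply Markov's inequality to (23) and (24), and sum over $k\le m$. By the choice of $\rho$, the last term of (24) contributes less than $0.1$ to the failure probability. The other terms contribute less than $0.4$ once

$$d\ge d_0\triangleq C\big(mD\zeta^{-4}+T^4\nu^{-2}\big),$$

with $C$ large enough. This $d_0$ is polynomial in $N$, $T$ and $1/\sigma$, and it covers the earlier requirements on $d$. So, given a good $h$, the true output is $m$-regular with probability at least $1/2$.

#### 6) Regular outputs have large error

Let $x=U^\top\hat\theta$ be $m$-regular, and let $\bar b=\frac1N\sum_nb_n$. Then $U\bar b\in\Theta$, $G(\bar b)=\nu$ and $P_n(\bar b)=0$. By Lemma 4 and (19),

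$$F(\hat\theta)-F(\theta^*)\ge\tfrac12\|x-\bar b\|^2+\eta\Psi_j(x)-2\nu. \tag{25}$$

If $\langle u,x\rangle\le\epsilon/2$ or $\langle q_0,x\rangle\ge1/8$, the first term is at least $r^2/128$. Otherwise, $|\langle y,x\rangle|\le\nu/8$ gives

$$\sum_{i=1}^m\langle e_i\otimes\phi_j,x\rangle\ge\frac38-\frac\nu8,\qquad\text{and hence}\qquad\sum_{i=1}^m(\langle q_i,x\rangle-\nu)\ge\frac14.$$

By the Cauchy–Schwarz inequality, both $\|x_E\|$ and $t_j(x)$ are then at least $1/(4\sqrt m)$. Since $\bar b_E=0$, in all cases (25) is at least

$$\min\Big\{\frac{r^2}{128},\ \frac1{32m}+\frac\eta{512m\kappa}\Big\}-2\nu.$$

The minimum is at least $1/(128T)>4\nu$. With probability at least $1/4$, $h$ is good and the output is regular. The excess loss is always nonnegative, so the error is at least

$$c\min\Big\{r^2,\ \frac1T+\frac\eta{\sqrt T}\Big\}. \tag{26}$$

It remains to compare $\eta$ with $p$. We claim that

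$$\frac p{\sqrt T}\le\frac{2\eta}{\sqrt T}+\frac{32}T+\frac{64\sigma_h^2}N. \tag{27}$$

This is immediate if $pN\ge32$ or $p\le2/\sqrt T$. In the remaining case,

$$\frac p2\le p-L(p)=\int_0^p(1-Q(t))\,dt\le\sigma_h\sqrt p.$$

So $p\le4\sigma_h^2$, and $p/\sqrt T\le p^2/2\le64\sigma_h^2/N$.

By (27), the largest of the three lower bounds in (16) and (26) is at least $c\min\{r^2,\Gamma\}$. This proves (15) and the theorem. ∎
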